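# Heavy-Tailed Weight Spectra from Low-Temperature Gibbs Training of Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-temperature Marchenko–Pastur (HTMP) law was proposed by Hodgkinson, Wang and Mahoney as a model for the spectra of trained weights. It rests on the postulate that eigenvalue repulsion is weakened by a factor of the order of the width $N$. We show that their two-temperature Gibbs model of training can cause this weakening by itself, and can also create true power laws. We study a linear recurrent network whose $p$ channels share a transition matrix $W^\top W$, with Gaussian initialization, white-noise inputs, and a teacher with finitely many poles. The temperature satisfies $N\log N\ll\log(1/\tau)\ll N^2$, and the temperature ratio $\rho\le1$ satisfies $N(1-p\rho)\to\kappa\ne-1$. The network learns the teacher with one outlying eigenvalue per pole. The other eigenvalues shrink to zero, and we find their limiting distribution after rescaling. For $\kappa>-1$ it is the HTMP law, continued to nonpositive $\kappa$. For $\kappa<-1$, which requires $p\ge2$, it is a new law whose density decays like $x^{-1-|\kappa|/2}$. Every tail exponent above $3/2$ therefore occurs. In both phases the singular vectors are uniformly distributed and the matrix elements have exponential tails.

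## 1. Introduction

The weight matrices of a neural network start with independent light-tailed elements. After training, their spectra are often heavy-tailed, while their elements are not (Martin & Mahoney, 2021). Hodgkinson, Wang & Mahoney (2025), henceforth HWM, built a theory of this *heavy-tailed mechanistic universality* (HT-MU) from two ingredients. One is a model of training, in which the initial density of the features is tilted by a power of the marginal likelihood. The other is a beta-ensemble whose repulsion exponent is $\kappa/N$ in place of $1$. Its spectral limit is the HTMP law.

HWM do not derive the second ingredient from the first. They attribute it to structure in the initial density and support it by a variational approximation. Later work on model quality takes the HTMP law as an assumption (Wilson et al., 2026). The HTMP tail is also cut off exponentially, so the theory contains no true power law for weights. This leaves its central question open: *can training turn unstructured Gaussian weights into a matrix with an HTMP or power-law spectrum?*

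We show that it can do both. Our results concern the training model of HWM, applied to a linear recurrent network at very low temperature, with a temperature ratio within $O(1/N)$ of a critical value. The contributions are as follows.

- **Beta-Ensembles from Training.** When weights are shared across time, the marginal likelihood contains the reciprocal of a Vandermonde determinant. This cancels the repulsion present at initialization, and identifies $\kappa$ in terms of the width, the number of channels and the temperatures.
- **A Derivation of the HTMP Law.** For $\kappa>-1$, the rescaled bulk of the trained spectrum converges to the HTMP law or its continuation to $\kappa\le0$.
- **A Power-Law Phase.** For $\kappa<-1$, the beta-ensemble cannot be normalized. The bulk collapses to a scale set by the temperature. At that scale it converges to a law with tail exponent $1+|\kappa|/2$, which we determine by a conformal map.

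Section 2 reviews earlier mechanisms, and Section 3 sets up the model. The main results are in Section 4, with consequences in Section 5 and limitations in Section 6. All proofs are in the appendices.

## 2. Mechanisms for Heavy-Tailed Spectra

**Earlier Approaches.** Heavy tails in the data or in the matrix elements pass to the spectrum. We are interested in mechanisms that need neither. Three lines of work are closest to ours.

- **Matrix Models for Beta-Ensembles.** Dumitriu & Edelman (2002) realized every positive repulsion exponent with tridiagonal matrices. Allez et al. (2013) obtained the HTMP density from a matrix diffusion designed to alternate between free and commuting increments, and Trinh & Trinh (2021) proved the high-temperature limit theorem. Rider & Valkó (2024, §3.1) explain how to reach a general exponent by biasing the exponent-one model. The algebra behind our Proposition 3.1 is of this kind. None of these constructions comes from a learning problem.
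- **Kesten Recursions.** Multiplicative noise gives heavy-tailed iterates (Hodgkinson & Mahoney, 2021; Gürbüzbalaban et al., 2021). Spectral versions are studied by Gautié et al. (2021) and Kołodziejek & Szpojankowski (2026). In the free limit with bounded positive coefficients, a power law occurs only at criticality, where the tail probability is of order $x^{-1/2}$ (Belinschi et al., 2025).
- **Attractive Log-Gases.** Mean-field gases with logarithmic attraction collapse at a critical coupling (Caglioti et al., 1992; Andreasson & Svensson, 2025). Our power-law phase lies beyond such a threshold. Its shape depends on how the marginal likelihood stops the collapse.

Bayesian treatments of recurrent networks, such as that of Bauer et al. (2026), are also related, with a focus on the learned representations.

**Repulsion Cancelled by the Marginal Likelihood.** Our mechanism places no restriction on the eigenvectors. A recurrent network with nearby eigenvalues has nearly redundant features, so many readouts fit the data, and the marginal likelihood is large. The resulting attraction between eigenvalues is logarithmic, like the repulsion it competes with.

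> **Metatheorem** (Theorems 4.1, 4.2 and 4.4). For the network of Section 3, under Assumption 3.2, the trained spectrum consists of spikes at the poles of the teacher and a vanishing bulk. After rescaling:
> - if $\kappa>-1$, the bulk has a density of HTMP form, with tail $x^{\kappa-1/2}e^{-x}$;
> - if $\kappa<-1$, the bulk has a density with tail $x^{-1-|\kappa|/2}$.

To our knowledge, neither law has previously been derived from a training objective, and the second law is new.

## 3. Modeling Framework

### 3.1 Network and Training Model

Fix a number of channels $p\ge1$. Let $W\in\mathbb R^{N\times N}$ and $A=W^\top W$. Channel $\ell$ maps a scalar input sequence $(x^\ell_t)$ to the outputs $\langle c^\ell,h^\ell_t\rangle$, where
$$h_t^\ell=Ah_{t-1}^\ell+b^\ell x_t^\ell,\qquad b^\ell,c^\ell\in\mathbb R^N .$$
This is a linear state-space layer (compare Gu et al., 2022) with a shared, positive semidefinite transition matrix.

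The teacher has $r\ge0$ poles $0<\theta_1<\dots<\theta_r<1$. Its impulse response in channel $\ell$ is $s\mapsto\sum_ay_{\ell a}\theta_a^s$. The poles and coefficients are fixed, and each pole has a nonzero coefficient in some channel. For white-noise inputs, the stationary mean squared error is
$$L(\Theta,\Phi)=\sum_{\ell=1}^p\sum_{s\ge0}\Big(\langle c^\ell,A^sb^\ell\rangle-\sum_{a=1}^ry_{\ell a}\theta_a^s\Big)^2\in[0,\infty].$$
Here $\Theta=(c^\ell)_\ell$ are the coefficients and $\Phi=(W,(b^\ell)_\ell)$ are the features.

Under the initial law $\pi$, all entries are independent centered Gaussians. Those of $b^\ell$ and $c^\ell$ have variance $1$. Those of $W$ have variance $1/(2\omega N)$, for a fixed $\omega>0$.

The *trained law* is the one given by Proposition 3.1 of HWM:
$$q(\Phi)\propto\mathcal Z_\tau(\Phi)^{\rho}\,\pi(\Phi),\qquad \mathcal Z_\tau(\Phi)=\mathbb E_{\Theta\sim\pi}\,e^{-L(\Theta,\Phi)/\tau},\tag{1}$$
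together with $q(\Theta\mid\Phi)\propto e^{-L/\tau}\pi(\Theta)$. The coefficients have temperature $\tau$ and the features have temperature $\tau/\rho$. For $\rho=1$ this is a Bayesian posterior. In physics, the general case is called partial annealing (Coolen et al., 1993).

### 3.2 A Beta-Ensemble from the Marginal Likelihood

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $A$, and put $\Delta(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|$. In the eigenbasis of $A$, the hidden state of a channel has covariance $M_{ij}=b_ib_j/(1-\lambda_i\lambda_j)$. Cauchy's formula gives
$$\det M=\frac{\Delta(\lambda)^2\prod_ib_i^2}{\prod_{i,j}(1-\lambda_i\lambda_j)}.\tag{2}$$
The factor $(\det M)^{-\rho/2}$ in the Master Model of HWM therefore lowers the repulsion exponent by $\rho$ for each channel. What remains is
$$\beta:=1-p\rho .$$
With the zero teacher, this can be seen exactly at every width.

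**Proposition 3.1** (Trained Beta-Ensemble). *Let $r=0$, $N\ge2$, $0<\rho<1$ and $\beta>-1/(N-1)$. As $\tau\to0$, the trained law of the eigenvalues converges in total variation to the law on $(0,1)^N$ with density proportional to*
$$\Delta(\lambda)^{\beta}\,\prod_i\lambda_i^{-1/2}e^{-\omega N\lambda_i}\,\prod_{i,j}(1-\lambda_i\lambda_j)^{p\rho/2}.$$

From now on the teacher is arbitrary within the class above, the temperature is positive, and $\beta$ has the order $1/N$ used by HWM.

**Assumption 3.2** (Critical Window). As $N\to\infty$, the parameters $\rho=\rho_N\in(0,1]$ and $\tau=\tau_N$ satisfy
$$N(1-p\rho)\to\kappa\in\mathbb R\setminus\{-1\},\qquad\frac{\log(1/\tau)}{N\log N}\to\infty,\qquad\frac{\log(1/\tau)}{N^2}\to0 .$$

One channel allows every $\kappa\ge0$. Two or more channels allow negative $\kappa$ as well.

## 4. Spectral Behavior of Trained Weights

All probabilities in this section refer to the trained law (1).

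### 4.1 Spikes and Elements

**Theorem 4.1** (Learning). *Under Assumption 3.2:*

*(a) With probability tending to one, $L\le N^4\tau$.*

*(b) The $r$ largest eigenvalues of $A$ converge in probability to the poles of the teacher, and the next largest converges to $0$.*

*(c) The law of $W$ is invariant under left and right multiplication by orthogonal matrices, and*
$$\mathbb P\big(|W_{ij}|>t\,\|W\|_F/N\big)\le3e^{-t/2},\qquad t>0.$$
*Both statements in (c) also hold for the matrix obtained from $W$ by setting its $r$ largest singular values to zero.*

### 4.2 The HTMP Phase

Let $U$ be Tricomi's confluent hypergeometric function. For $\kappa>-1$, let $\mathbf H_\kappa$ be the probability law on $(0,\infty)$ with density
$$\frac{1}{\Gamma(1+\frac\kappa2)\,\Gamma(\frac{1+\kappa}2)}\cdot\frac{x^{-1/2}e^{-x}}{|U(\frac\kappa2,\frac12,-x)|^2}.\tag{3}$$
It is the image under $u\mapsto u^2/2$ of the orthogonality measure of the associated Hermite polynomials (Askey & Wimp, 1984). At infinity, the density is asymptotic to a multiple of $x^{\kappa-1/2}e^{-x}$.

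**Theorem 4.2** (HTMP). *Under Assumption 3.2 with $\kappa>-1$, the empirical spectral distribution of $\omega NA$ converges weakly, in probability, to $\mathbf H_\kappa$. In particular, for $\kappa>0$, that of $\frac{2\omega N}{1+\kappa}A$ converges to the law $\mathbf{HTMP}_{\gamma,\kappa}$ of HWM with $\gamma=\kappa/(1+\kappa)$.*

### 4.3 The Power-Law Phase

The mean of $\mathbf H_\kappa$ is $(1+\kappa)/2$, which vanishes at $\kappa=-1$. Below this value, a different law takes over.

**Proposition 4.3** (The Law $\mathbf{PL}_\kappa$). *Let $\kappa<-1$ and $g=|\kappa|/2$. There is exactly one probability measure $\mu=\mathbf{PL}_\kappa$ on $[0,\infty)$ such that $\mu((1,\infty))=1/|\kappa|$ and*
$$\int\frac{\mu(dx)}{z+x}=z^{-1/2}\exp\Big(-g\int_{(1,\infty)}\log(z+x)\,\mu(dx)\Big),\qquad z>0.\tag{4}$$
*It has a positive continuous density $\psi$ on $(0,\infty)$. For some constants $c_-,c_+>0$,*
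$$\psi(x)\sim c_-x^{-1/2}\quad(x\to0),\qquad\psi(x)\sim c_+x^{-1-|\kappa|/2}\quad(x\to\infty).$$
*Up to a real additive constant, $z\mapsto\int\log(z-x)\,\mu(dx)$ is the conformal map from the upper half-plane onto*
$$\Omega=\Big\{u+iv:\ 0<v<\pi,\ \ u>-g^{-1}\log\sin\min(gv,\tfrac\pi2)\Big\}$$
*that sends $0,1,\infty$ to $i\pi,\ i\pi/|\kappa|,\ \infty$.*

Equation (4) says that the symmetrized law of the singular values is the Markov–Krein transform (Kerov, 1998) of its own conditional law outside $[-1,1]$. We can now state our main theorem.

**Theorem 4.4** (Power Law). *Under Assumption 3.2 with $\kappa<-1$, let $\sigma_N$ be the $\lfloor N/|\kappa|\rfloor$-th largest eigenvalue of $A$. The empirical spectral distribution of $A/\sigma_N$ converges weakly, in probability, to $\mathbf{PL}_\kappa$. Moreover, there is a constant $R$ such that, with probability tending to one,*
$$R^{-1}\tau^{1/(2N)}\le\sigma_N\le R\,\tau^{1/(2N)} .$$

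**Remark 4.5.** The exponent has a short heuristic explanation. Let $P$ be the characteristic polynomial of $A$, so that $\Delta^\beta=\prod_i|P'(\lambda_i)|^{\beta/2}$. Mode $i$ becomes indistinguishable from the others once $|P'(\lambda_i)|$ falls to about $\sqrt\tau$, and its factor then stops growing. The spectrum contracts until only $N/|\kappa|$ modes remain above this level. An eigenvalue $x$ far out in the tail then receives a factor $x^{-1/2}$ from the initial law, $x^{-|\kappa|/2}$ from its own term, and $x^{-1/2}$ from the terms of those modes.

## 5. Applications

### 5.1 Power Laws without Power-Law Inputs

HWM observe that tail exponents vary with the architecture, which cannot be explained by inheritance from the data alone. In Theorem 4.4 the inputs are white, the teacher has finite order, and the initialization is Gaussian. The limiting density has exponent
$$\alpha=1+\tfrac12\lim_{N\to\infty}N(p\rho-1),$$
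which takes every value in $(3/2,\infty)$. It depends on the architecture and the temperature ratio, and on neither the teacher nor the initial variance. By Theorem 4.1(c), the singular vectors are Haar distributed. Reduced eigenvector entropy is thus not necessary for HTMP or power-law spectra.

### 5.2 The Bayesian Posterior

A single channel with $\rho=1$ has $\kappa=0$ at every width, so ordinary Bayesian inference lies in the critical window without any tuning of $\rho$. Since $\mathbf H_0$ is the Gamma law with shape $1/2$, Theorem 4.2 gives the following.

**Corollary 5.1.** *Let $p=\rho=1$, let the entries of $W$ have prior variance $1/N$, and let $N\log N\ll\log(1/\tau)\ll N^2$. Under the posterior, the empirical distribution of the singular values of $\sqrt N\,W$ converges in probability to the law of $|X|$, where $X$ is standard normal.*

### 5.3 The Phases of Training

Several of the phases described by Martin & Mahoney (2021) have counterparts here, indexed by temperature and not by time. The untrained matrix is Random-Like. Theorem 4.1 gives Bulk+Spikes. For $\kappa>-1$, the rescaled bulk has unbounded support, as in Bulk-Decay. For $\kappa<-1$, it is Heavy-Tailed in the strict sense. At the same threshold, the scale of the bulk drops from $1/N$ to less than every power of $N$. In this model, power laws and Rank Collapse thus arrive together.

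## 6. Conclusions

For linear recurrent networks in the critical window, the beta-ensemble postulated by HWM follows from their model of training. The same model has a second phase with true power laws and light-tailed elements.

The results have clear limits. They describe the equilibrium law (1), and not the iterates of an optimizer. The recurrence is linear, with a positive semidefinite transition matrix. The temperature is very small, because $N$ modes must be resolved from a badly conditioned covariance. The heavy tails belong to the shape of a bulk whose absolute size tends to zero. We do not treat the threshold $\kappa=-1$, nor temperature ratios outside the window. Whether a similar cancellation occurs in nonlinear networks remains open.

## References

- Allez, R., Bouchaud, J.-P., Majumdar, S. N., and Vivo, P. Invariant β-Wishart ensembles, crossover densities and asymptotic corrections to the Marčenko–Pastur law. *J. Phys. A*, 46, 2013.
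- Andreasson, R. and Svensson, L. Critical temperatures and collapsing of two-dimensional log gases. arXiv:2510.25312, 2025.
- Askey, R. and Wimp, J. Associated Laguerre and Hermite polynomials. *Proc. Roy. Soc. Edinburgh A*, 96, 1984.
- Bauer, J. P., Fischer, K., Helias, M., and Palmigiano, A. A unified theory of feature learning in RNNs and DNNs. arXiv:2602.15593, 2026.
- Belinschi, S., Kołodziejek, B., and Szpojankowski, K. Free perpetuities I: Existence, subordination and tail asymptotics. arXiv:2503.10319, 2025.
- Caglioti, E., Lions, P.-L., Marchioro, C., and Pulvirenti, M. A special class of stationary flows for two-dimensional Euler equations: A statistical mechanics description. *Comm. Math. Phys.*, 143, 1992.
- Coolen, A. C. C., Penney, R. W., and Sherrington, D. Coupled dynamics of fast spins and slow interactions: An alternative perspective on replicas. *Phys. Rev. B*, 48, 1993.
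- Dumitriu, I. and Edelman, A. Matrix models for beta ensembles. *J. Math. Phys.*, 43, 2002.
- Forrester, P. J. *Log-Gases and Random Matrices*. Princeton University Press, 2010.
- Gautié, T., Bouchaud, J.-P., and Le Doussal, P. Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential. arXiv:2101.08082, 2021.
- Gu, A., Goel, K., and Ré, C. Efficiently modeling long sequences with structured state spaces. *ICLR*, 2022.
- Gürbüzbalaban, M., Şimşekli, U., and Zhu, L. The heavy-tail phenomenon in SGD. *ICML*, 2021.
- Hodgkinson, L. and Mahoney, M. W. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.
- Hodgkinson, L., Wang, Z., and Mahoney, M. W. Models of heavy-tailed mechanistic universality. *ICML*, 2025. arXiv:2506.03470.
- Johansson, K. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.*, 91, 1998.
- Kerov, S. Interlacing measures. In *Kirillov's Seminar on Representation Theory*. AMS, 1998.
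- Kołodziejek, B. and Szpojankowski, K. On the empirical spectral distribution of matrix perpetuities. arXiv:2605.31054, 2026.
- Martin, C. H. and Mahoney, M. W. Implicit self-regularization in deep neural networks: Evidence from random matrix theory and implications for learning. *JMLR*, 22, 2021.
- Rider, B. and Valkó, B. Solvable families of random block tridiagonal matrices. arXiv:2412.04579, 2024.
- Trinh, H. D. and Trinh, K. D. Beta Laguerre ensembles in global regime. *Osaka J. Math.*, 58, 2021.
- Wilson, J., van der Heide, C., Hodgkinson, L., Wang, Z., Roosta, F., and Mahoney, M. W. Why heavy-tailed weight spectra predict model quality. arXiv:2610.13123, 2026.

---

## Appendix A. Bounds on the Marginal Likelihood

Put $\epsilon=\sqrt{\tau/2}$ and $\Lambda=\log(1/\epsilon)$. Except in the proof of Proposition 3.1, Assumption 3.2 is in force and $N$ is large. Thus $\beta=O(1/N)$, and $\epsilon^{1/N}=e^{-o(N)}$ is smaller than every power of $N$. The letter $C$ denotes positive constants independent of $N$. Error terms are uniform in the eigenvalues.

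For a vector $x$ of any length, and for $t>0$, write
$$P_x(w)=\prod_i(w-x_i),\qquad v(x)=\prod_ix_i^{-1/2}e^{-\omega Nx_i},\qquad\chi(t)=\min\{t^{\beta/2},\epsilon^{-|\beta|/2}\}.$$
If $\beta\ge0$ and $t\le1$, then $\chi(t)=t^{\beta/2}$. If $\beta<0$, then $\chi(t)=\max(t,\epsilon)^{\beta/2}$.

### A.1 Gaussian Integration and Proof of Proposition 3.1

Under $\pi$, the eigenvalues have the Wishart density, proportional to $\Delta(\lambda)v(\lambda)$. In the eigenbasis of $A$, the vectors $b^\ell,c^\ell$ are standard Gaussian and independent of $\lambda$. If some $\lambda_i\ge1$, the loss is almost surely infinite. We may therefore take $\lambda\in(0,1)^N$, so all distances between eigenvalues are less than one.

Identify a square-summable sequence with its generating function in the Hardy space $H^2$. The functions $K_\lambda(w)=1/(1-\lambda w)$ satisfy $\langle F,K_\lambda\rangle=F(\lambda)$. The marginal likelihood factors over channels as $\mathcal Z_\tau=\prod_\ell Z_\ell$. Dropping the index $\ell$ and integrating out $c$,
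$$Z=\det(I+M/\epsilon^2)^{-1/2}e^{-E/2},\qquad E=\min_c\Big\{|c|^2+\epsilon^{-2}\Big\|\sum_ic_ib_iK_{\lambda_i}-\sum_ay_aK_{\theta_a}\Big\|^2\Big\}.\tag{A.1}$$
Expanding in principal minors and using (2),
$$\det(I+M/\epsilon^2)=\sum_{S\subset[N]}\frac{\Delta(\lambda_S)^2\prod_{i\in S}(b_i/\epsilon)^2}{\prod_{i,j\in S}(1-\lambda_i\lambda_j)}.\tag{A.2}$$

*Proof of Proposition 3.1.* If $r=0$, then $\epsilon^{-N}Z=\det(\epsilon^2I+M)^{-1/2}$, which increases to $(\det M)^{-1/2}$ as $\epsilon\downarrow0$. Insert (2) and note that $\mathbb E|b_i|^{-\rho}<\infty$. The resulting function of $\lambda$ is the stated one, and it is integrable by Selberg's formula (C.1). Monotone convergence finishes the proof. ∎

Let $\zeta=\mathbb E(1+X^2/\epsilon^2)^{-\rho/2}$ for a standard normal $X$, so that $\zeta\ge\epsilon^\rho/C$. The trained eigenvalue density is proportional to
$$\hat q(\lambda)=\Delta(\lambda)\,v(\lambda)\prod_{\ell=1}^p\zeta^{-N}\,\mathbb E_b\big[Z_\ell^\rho\big].$$

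### A.2 Upper Bound

**Lemma A.1.** *For every $\lambda\in(0,1)^N$ with distinct coordinates, writing $P=P_\lambda$,*
$$\hat q(\lambda)\le e^{o(N)}\,v(\lambda)\,\prod_i\chi(|P'(\lambda_i)|)\,\exp\Big(-\frac1{C\epsilon^2}\sum_aP(\theta_a)^2\Big).$$

*Proof.* Let $B(w)=P(w)/\prod_i(1-\lambda_iw)$, which has modulus one on the unit circle. Let $Q_a$ be a fixed polynomial equal to $1$ at $\theta_a$ and to $0$ at the other poles. Then $\|BQ_a\|=\|Q_a\|$, and the inner product of $BQ_a$ with the residual in (A.1) is $-y_aB(\theta_a)$. Since $|B(\theta_a)|\ge|P(\theta_a)|$, we get $E\ge y_a^2P(\theta_a)^2/(C\epsilon^2)$. Every pole occurs in some channel, so $\prod_\ell e^{-\rho E_\ell/2}$ is bounded by the exponential factor in the statement. Call that factor $J(\lambda)$.

Fix $T\subset[N]$ and keep only the terms $S\subset T^c$ in (A.2). These satisfy $\Delta(\lambda_S)\ge\Delta(\lambda_{T^c})$, so
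$$\det(I+M/\epsilon^2)\ge\Delta(\lambda_{T^c})^2\prod_{i\notin T}(1+b_i^2/\epsilon^2).$$
Integrating over $b$ and using $p\rho=1-\beta$ gives
$$\hat q(\lambda)\le C^{|T|}\,\Delta(\lambda)\,\big(\epsilon^{|T|}\Delta(\lambda_{T^c})\big)^{-(1-\beta)}\,v(\lambda)J(\lambda).\tag{A.3}$$
If $\beta\ge0$, take $T=\emptyset$.

If $\beta<0$, let $T_0=\{i:|P'(\lambda_i)|<\epsilon\}$. Form a random set $T$ by including each element of $T_0$ independently with probability $1-(1-\beta)^{-1/2}$, so that $\mathbb E|T|=O(1)$. Take the geometric mean of (A.3) over $T$. The exponent of $|\lambda_i-\lambda_j|$ becomes $1-(1-\beta)\mathbb P(i,j\notin T)$. According as $T_0$ contains none, one or both of $i$ and $j$, this equals
$$\beta,\qquad1-\sqrt{1-\beta}\ \ge\ \beta/2,\qquad0 .$$
The product over pairs is therefore at most $\prod_{i\notin T_0}|P'(\lambda_i)|^{\beta/2}$. The exponent of $\epsilon$ becomes $\beta|T_0|/2+O(1/N)$, and $\epsilon^{O(1/N)}=e^{o(N)}$. ∎

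### A.3 Lower Bound

Let $\delta_N=N^{-2N}$ if $\kappa>-1$, and $\delta_N=N^2\epsilon$ if $\kappa<-1$. Put $\theta_1=1$ if $r=0$. Call $x\in(0,1)^{N-r}$ *regular* if
$$\sum_ix_i\le\frac{2+|\kappa|}{\omega},\qquad\max_ix_i\le\frac{\theta_1}2,\qquad\min_i|P_x'(x_i)|\ge\delta_N .$$

**Lemma A.2.** *If $x$ is regular and $|z_a-\theta_a|\le\epsilon\theta_a^{-N}$ for $a=1,\dots,r$, then*
$$\hat q(z,x)\ge e^{-o(N)}\,v(z)\,v(x)\,\Delta(x)^\beta .$$

*Proof.* Let $\lambda=(z,x)$ and $P=P_\lambda$. The hypotheses give $|P(\theta_a)|\le C\epsilon$. They also show that $\prod_i(1-\lambda_i)$ and $\prod_{i,j}(1-\lambda_i\lambda_j)$ are at least $1/C$.

Consider those $b$ with $|b_i|\ge1$ on the $z$-coordinates and $|b_i|\ge N\epsilon/\delta_N$ on the $x$-coordinates. Since $|P'(z_a)|\ge C^{-N}$ and $|P'(x_i)|\ge\delta_N/C$, they satisfy
$$|b_iP'(\lambda_i)|\ge N\epsilon/C\qquad\text{for all }i.\tag{A.4}$$
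We have $\Delta(\lambda)/\Delta(\lambda_S)\ge\prod_{i\notin S}|P'(\lambda_i)|$. Hence (A.2) and (A.4) give
$$\det(I+M/\epsilon^2)\le C\Delta(\lambda)^2\prod_i\frac{b_i^2}{\epsilon^2}\,\prod_i\Big(1+\frac{\epsilon^2}{b_i^2P'(\lambda_i)^2}\Big)\le C\Delta(\lambda)^2\prod_i(1+b_i^2/\epsilon^2).$$

To bound $E$, let $l_i(\theta)=P(\theta)/((\theta-\lambda_i)P'(\lambda_i))$ be the Lagrange basis, and choose $c_i=b_i^{-1}\sum_ay_al_i(\theta_a)$. The interpolation error is
$$K_\theta(w)-\sum_il_i(\theta)K_{\lambda_i}(w)=\frac{w^NP(\theta)}{(1-\theta w)\prod_i(1-\lambda_iw)},$$
so the residual has norm at most $C\epsilon$. If $\lambda_i\ne z_a$, then $|l_i(\theta_a)/b_i|\le C/N$ by (A.4). If $\lambda_i=z_a$, then $|l_i(\theta_a)|\le(1+C|z_a-\theta_a|)^N\le C$ and $|b_i|\ge1$. Thus $|c|\le C$ and $E\le C$.

It follows that $\zeta^{-N}\mathbb E_b[Z^\rho]$ is at least $\Delta(\lambda)^{-\rho}/C$ times the probability of our set of $b$, computed for independent $b_i$ with density proportional to $e^{-b^2/2}(\epsilon^2+b^2)^{-\rho/2}$. Under this law, $\mathbb P(|b_i|\ge1)\ge1/(C\Lambda)$. Also $\mathbb P(|b_i|<N\epsilon/\delta_N)\to0$, for the following reasons.

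- If $\kappa<-1$, then $\rho\to1/p\le1/2$ and the threshold is $1/N$.
- If $\kappa>-1$, monotonicity of the likelihood ratio shows that the probability is largest at $\rho=1$. There it is at most $C\log(N/\delta_N)/\Lambda=O(N\log N/\Lambda)$.

Our set therefore has probability $e^{-o(N)}$. Finally, $\Delta(\lambda)^\beta\ge\Delta(x)^\beta/C$. ∎

## Appendix B. Reduction to the Bulk

Lemmas A.1 and A.2 lead to the measures
$$\mathcal W_n(dx)=v(x)\prod_{i=1}^n\chi(|P_x'(x_i)|)\,dx\qquad\text{on }(0,1)^n .$$
The next proposition is proved in Appendix C for $\kappa>-1$, and in Appendix E for $\kappa<-1$.

**Proposition B.1** (Bulk Estimates). *There are numbers $\mathcal N_N$ with $|\log\mathcal N_N|\le C\Lambda$ such that the following hold.*

*(a) If $m_N=o(N)$, then $\mathcal W_{N-m}$ has total mass at most $\mathcal N_Ne^{(m+1)o(N)}$, uniformly in $m\le m_N$.*

*(b) The regular configurations have $\mathcal W_{N-r}$-mass at least $\mathcal N_Ne^{-o(N)}$.*

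*(c) Fix a weak neighborhood of $\mathbf H_\kappa$ if $\kappa>-1$, or of $\mathbf{PL}_\kappa$ if $\kappa<-1$. Outside a set of $\mathcal W_{N-r}$-mass at most $\mathcal N_Ne^{-N/C}$:*

- *if $\kappa>-1$, the empirical measure of $\omega Nx$ lies in the neighborhood;*
- *if $\kappa<-1$, the empirical measure of $x/\sigma$ lies in the neighborhood, and $R^{-1}\le\sigma/\epsilon^{1/N}\le R$.*

*In the second case, $\sigma$ is the $k_N$-th largest coordinate. The sequence $k_N\sim N/|\kappa|$ and the constant $R$ do not depend on the neighborhood.*

### B.1 Proof of Theorems 4.1(b), 4.2 and 4.4

Let $\Xi=\prod_a\epsilon\,\theta_a^{-N}e^{-\omega N\theta_a}$. Since $\Delta(x)^\beta\ge\prod_i\chi(|P'_x(x_i)|)$, Lemma A.2 and Proposition B.1(b) give
$$\int\hat q\ \ge\ e^{-o(N)}\,\Xi\,\mathcal N_N\ \ge\ \epsilon^C.\tag{B.1}$$
Lemma A.1 gives $\hat q\le\epsilon^{-C}vJ$, and $\int_{(0,1)^N}\prod_i\lambda_i^{-1/2}=2^N$. Comparing with (B.1), we find that with probability tending to one,
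$$\sum_i\lambda_i\le C\Lambda/N=o(N),\qquad\max_a|P_\lambda(\theta_a)|\le N\epsilon .\tag{B.2}$$
We work on this event. Each pole then has an eigenvalue within distance $(N\epsilon)^{1/N}=o(1)$.

Fix $0<\delta<\theta_1/2$, and divide $[\delta/2,\delta)$ into $N+1$ equal intervals. One of them contains no eigenvalue. Let $z=(z_1,\dots,z_m)$ be the eigenvalues above it and $x$ those below it. By (B.2), $r\le m=o(N)$, and
$$\sum_jz_j\ge\sum_a\theta_a+(m-r)\delta/2-o(1).$$

Since $\prod_i(\theta_a-x_i)\ge\theta_a^Ne^{-C\sum_ix_i}$, (B.2) also forces
$$\prod_j|\theta_a-z_j|\le\epsilon_a\quad\text{for all }a,\qquad\text{where }\ \epsilon\le\epsilon_a=\epsilon\,\theta_a^{-N}e^{o(N)}.$$
By Markov's inequality with exponent $1-1/\Lambda$, the set of such $z$ has Lebesgue measure at most
$$\prod_a\epsilon_a^{1-1/\Lambda}\Big(\int_0^1\prod_a|\theta_a-t|^{-1+1/\Lambda}dt\Big)^m\le C(C\Lambda)^m\prod_a\epsilon_a .$$

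For $u\le1$ we have $\chi(ut)\le u^{-|\beta|/2}\chi(t)$. The gap between $x$ and $z$ is at least $\delta/(2N+2)$, so
$$\prod_{i=1}^N\chi(|P_\lambda'(\lambda_i)|)\le\epsilon^{-|\beta|m/2}N^{Cm}\prod_i\chi(|P_x'(x_i)|).$$

There are at most $(N+1)N^m$ choices for the empty interval and the labels of $z$. Combine these bounds with Lemma A.1. For any symmetric set $\mathcal B$, the configurations that satisfy (B.2), have a given $m$, and have $x\in\mathcal B$ carry $\hat q$-mass at most
$$\Xi\,\exp\big((m+1)o(N)-\omega\delta N(m-r)/2\big)\,\mathcal W_{N-m}(\mathcal B).\tag{B.3}$$

By Proposition B.1(a), the sum of (B.3) over $m>r$ is negligible compared with (B.1). Hence $m=r$ with probability tending to one. As $\delta$ is arbitrary, Theorem 4.1(b) follows.

Now apply (B.3) with $m=r$ to the exceptional set in Proposition B.1(c). Its trained probability tends to zero. The $r$ spikes do not affect weak limits. Because $\mathbf{PL}_\kappa$ has a positive density, changing the rank $k_N$ by $o(N)$ changes $\sigma$ by a factor $1+o(1)$. This proves Theorem 4.4 and the first claim of Theorem 4.2. The second claim follows by comparing (3) with the density in Theorem E.2 of HWM, at $\kappa/(2\gamma)=(1+\kappa)/2$. ∎

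### B.2 Proof of Theorem 4.1(a) and (c)

By (C.1), the normalizing constant of the Wishart density is at most $e^{CN^2\log N}$. With (B.1) and $\zeta\ge\epsilon/C$, this gives $\mathbb E_\pi\mathcal Z_\tau^\rho\ge e^{-CN\Lambda}\ge e^{-N^3}$. Given $\Phi$, the probability that $L>N^4\tau$ is at most
$$\min(1,e^{-N^4}/\mathcal Z_\tau)\le(e^{-N^4}/\mathcal Z_\tau)^\rho .$$
Its unconditional probability is thus at most $e^{-\rho N^4+N^3}$, which proves (a).

The law (1) is invariant under $(W,b^\ell)\mapsto(O_1WO_2,O_2^\top b^\ell)$ for orthogonal $O_1,O_2$. This gives the invariance in (c). Given $\lambda$, an entry of $W$ is then distributed as $\sum_i\sqrt{\lambda_i}\,u_iu_i'$, for independent uniform unit vectors $u,u'$. Since $\mathbb Eu_1^{2j}\le(2j-1)!!/N^j$, conditioning on $u'$ and applying Minkowski's inequality gives
$$\mathbb E\big[(NW_{11}/\|W\|_F)^{2j}\big]\le((2j-1)!!)^2\le(2j)!.$$
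Hence $\mathbb E\cosh\big(NW_{11}/(2\|W\|_F)\big)\le4/3$, and the tail bound follows. The argument is unchanged when the top singular values are removed. ∎

## Appendix C. The HTMP Phase

### C.1 A Concentration Lemma

We use the standard change of variables behind the loop equations (see Johansson, 1998). It needs no convexity, which matters because our interactions can be attractive.

**Lemma C.1.** *Fix $z>0$. Let $\xi$ have a probability density proportional to*
$$\prod_{i=1}^n\xi_i^{-1/2}e^{-u\xi_i}\prod_{i<j}|\xi_i-\xi_j|^{\beta_{ij}},\qquad|\beta_{ij}|\le C/n,$$
*in one of two settings.*

*(I) $u=1$, all coordinates range over $(0,\infty)$, and $\phi(x)=\frac x{x+z}$.*

*(II) $u=0$, the coordinate $\xi_1=1$ is frozen, each other coordinate ranges over $(0,1)$ or over $(1,\infty)$, and $\phi(x)=\frac x{x+z}-\frac x{1+z}$.*

*Put*
$$\mathcal D=\frac1n\sum_i\Big(\phi'(\xi_i)-\frac{\phi(\xi_i)}{2\xi_i}-u\phi(\xi_i)\Big)+\frac1n\sum_{i<j}\beta_{ij}\frac{\phi(\xi_i)-\phi(\xi_j)}{\xi_i-\xi_j}.$$
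*For every $\eta>0$, the probability that $|\mathcal D|>\eta$ is exponentially small in $n$.*

*Proof.* For small $|t|$, the map $x\mapsto x+t\phi(x)$ is an increasing bijection of each relevant interval. The functions $\phi'$, $\phi(x)/x$ and $u\phi$ are bounded, as are the difference quotients of $\phi$. Changing variables in the normalizing integral therefore gives
$$1=\mathbb E\exp\big(nt\mathcal D+O(nt^2+1)\big).$$
Apply Markov's inequality with $t$ a small positive or negative constant. ∎

We use the lemma as follows. Suppose that $\mathcal D=\mathcal D_z+o(1)$ uniformly, where $\mathcal D_z$ is a continuous function of empirical measures ranging over a compact space. Let $\mathcal O$ be an open set containing the common zeros of all the $\mathcal D_z$. Its complement is covered by finitely many sets $\{|\mathcal D_z|>\eta\}$, so it has exponentially small probability. In particular, a common zero exists, since otherwise we could take $\mathcal O=\emptyset$.

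For a probability measure $\mu$ on $[0,\infty]$, write $S_\mu(z)=\int(x+z)^{-1}\mu(dx)$.

### C.2 Proof of Proposition B.1 for $\kappa>-1$

The Laguerre form of Selberg's integral (Forrester, 2010, Chapter 4) states that, for $n\ge2$ and $\beta>-1/(n-1)$,
$$\int_{(0,\infty)^n}\Delta(\xi)^\beta\prod_i\xi_i^{-1/2}e^{-\xi_i}\,d\xi=\prod_{j=0}^{n-1}\frac{\Gamma(\frac12+\frac{j\beta}2)\,\Gamma(1+\frac{(j+1)\beta}2)}{\Gamma(1+\frac\beta2)}.\tag{C.1}$$
Because $N\beta\to\kappa>-1$, the factors on the right are bounded away from $0$ and $\infty$ for $n\le N$.

We have $\mathcal W_n\le\mathcal L_n$, where $\mathcal L_n(dx)=v(x)\Delta(x)^\beta dx$ on $(0,\infty)^n$, with equality on regular configurations. Let $\mathcal N_N$ be the mass of $\mathcal L_N$. Substituting $\xi=\omega Nx$ in (C.1) shows that $|\log\mathcal N_N|=O(N\log N)$, and that $\mathcal L_{N-m}$ has mass $\mathcal N_NN^{O(m)}$. This proves (a). For the remaining parts, let $n=N-r$ and normalize $\mathcal L_n$ to a probability measure.

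**Part (c).** Lemma C.1(I) applies with
$$\mathcal D_z(\mu)=-zS_\mu'-\tfrac12S_\mu-1+zS_\mu+\tfrac\kappa2zS_\mu^2 .$$
The condition $\mathcal D_z=0$ is the Riccati equation of Allez et al. (2013). By Askey & Wimp (1984),
$$S_{\mathbf H_\kappa}(z)=\frac{U(1+\frac\kappa2,\frac32,z)}{U(\frac\kappa2,\frac12,z)},$$
and Kummer's equation shows that this is a solution. The difference $D$ of two solutions $S_1,S_2$ satisfies
$$D'=\big(1-\tfrac1{2z}+\tfrac\kappa2(S_1+S_2)\big)D .$$
As $0\le S_1,S_2\le1/z$, a nonzero $D$ would grow exponentially, which is impossible. So $\mathbf H_\kappa$ is the only common zero, and (c) follows.

**Part (b).** It suffices to show that $x$ is regular with probability tending to one. The Riccati equation gives
$$\int\frac{zx}{x+z}\,\mathbf H_\kappa(dx)=-z^2S'-\tfrac z2S+\tfrac\kappa2(zS)^2\longrightarrow\frac{1+\kappa}2\qquad(z\to\infty),$$
so $\mathbf H_\kappa$ has mean $(1+\kappa)/2$. By homogeneity, $\sum_i\xi_i$ has the Gamma law with shape $n/2+\beta n(n-1)/2$. The empirical mean of $\xi$ thus converges to the mean of its weak limit. This implies $\max_i\xi_i=o(n)$ in probability, and gives the first two conditions of regularity.

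For the third, choose $s>1$ with $s\kappa>-1$. By (C.1), the density of $\xi$ with respect to the law of independent Gamma$(1/2)$ variables has $L^s$ norm at most $C^n$. Under the independent law, conditioning on $\xi_i$ gives $\mathbb E|P_\xi'(\xi_i)|^{-1/4}\le C^n$. The event $\min_i|P_\xi'(\xi_i)|<N^{-N/2}$ therefore has probability at most $C^nN^{-N/8}$ under that law. By Hölder's inequality, its probability under $\mathcal L_n$ tends to zero. Outside this event,
$$|P_x'(x_i)|\ge(\omega N)^{-(n-1)}N^{-N/2}\ge N^{-2N}.\qquad∎$$

## Appendix D. The Law $\mathbf{PL}_\kappa$

Let $\kappa<-1$, $f=1/|\kappa|$ and $g=1/(2f)>1/2$. Consider pairs of probability measures $\nu_-$ on $[0,1]$ and $\nu$ on $[1,\infty]$, and put $\mu=(1-f)\nu_-+f\nu$. Call a pair *stationary* if
$$\mathcal D_z:=-zS_\mu'-\tfrac12S_\mu-\tfrac z2S_\mu S_\nu=0\qquad\text{for all }z>0.\tag{D.1}$$
Differentiating (4) shows that any measure as in Proposition 4.3 gives a stationary pair. We show here that a stationary pair has all the properties in the proposition, and is unique. Existence is obtained in Step 2 of Appendix E, which completes the proof of the proposition.

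**Step 1: The integral equation.** Integrating (D.1),
$$zS_\mu(z)=\text{const}\cdot\exp\Big(-\frac12\int\log\Big(\frac1z+\frac1y\Big)\nu(dy)\Big),$$
with a positive constant. The left side is at most one. Letting $z\to\infty$ shows that $\int\log y\,d\nu<\infty$. So there is no mass at infinity, the left side tends to one, and the constant is determined. By analytic continuation to the upper half-plane,
$$G(z):=\int\frac{\mu(dx)}{z-x}=z^{-1/2}\exp\Big(-\frac12\int\log(z-y)\,\nu(dy)\Big).\tag{D.2}$$

**Step 2: Boundary values.** By Jensen's inequality,
$$|G(x+it)|\le G^*(x):=|x|^{-1/2}\int|x-y|^{-1/2}\nu(dy),$$
and $G^*$ is locally in $L^{3/2}$. Hence $\mu$ and $\nu$ have densities that are locally in $L^{3/2}$. In particular, $f\nu$ is the restriction of $\mu$ to $(1,\infty)$, so (4) holds. By Hölder's inequality, the integral in (D.2) extends continuously to the real line.

Let $F(x)=\nu((x,\infty))$ and $\mathcal U(x)=\int\log|x-y|\,\mu(dy)$. For $x>0$, the argument of $G(x)$ is $-\pi F(x)/2$, and its modulus is positive and continuous. Thus
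$$\psi=\tfrac1\pi|G|\sin\tfrac{\pi F}2,\qquad\mathcal U'=|G|\cos\tfrac{\pi F}2 .$$
On $(0,1]$ we have $F=1$. So $\psi(x)\sim c_-x^{-1/2}$ at zero, and $\mathcal U$ equals a constant $\mathcal U_0$ on $[0,1]$. On $(1,\infty)$ we have $F'=-2g\psi$, which integrates to
$$\tan\frac{\pi F(x)}4=\exp\Big(-g\int_1^x|G|\Big),\qquad\mathcal U(x)=\mathcal U_0-\frac1g\log\sin\frac{\pi F(x)}2 .\tag{D.3}$$
In particular, $F>0$, $\psi>0$ and $\mathcal U\ge\mathcal U_0$ on $(0,\infty)$.

**Step 3: The tail.** By (D.2),
$$x|G(x)|=\exp\Big(-\frac12\int\log|1-y/x|\,\nu(dy)\Big).$$
Since $\log|1-y/x|\le\log(1+y/x)$, we have $\liminf_{x\to\infty}x|G(x)|\ge1$. As $g>1/2$, (D.3) gives $F(x)=O(x^{-1/2})$.

We feed this bound back into the integral. For $y\notin[x/2,2x]$, we have $|\log|1-y/x||\le C(y/x)^{1/4}$, so these $y$ contribute $O(x^{-1/4})$. On $[x/2,2x]$, the density of $\nu$ is at most $gF(x/2)G^*(y)$. By scaling,
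$$\sup_{y'}\int_{x/2}^{2x}\big|\log|1-y/x|\big|\,y^{-1/2}|y-y'|^{-1/2}\,dy\le C,$$
so these $y$ contribute $O(x^{-1/2})$. Hence $x|G(x)|=1+O(x^{-1/4})$. By (D.3), $x^gF(x)$ converges to a positive limit, and so $\psi(x)\sim c_+x^{-1-g}$.

**Step 4: Uniqueness.** Let $\Pi(z)=\int\log(z-x)\,\mu(dx)-\mathcal U_0$. This function is continuous on the closed upper half-plane. It is injective on the open half-plane, because its difference quotients are averages of $G$, which has negative imaginary part. It is proper, because
$$\operatorname{Re}\Pi(x+it)+\mathcal U_0\ge\max(\mathcal U(x),\log t).$$

On the real line, $\operatorname{Im}\Pi(x)=\pi\mu((x,\infty))$. As $x$ increases, $\Pi(x)$ first runs along the horizontal ray from $\infty$ to $i\pi$. It then runs down the imaginary axis to $i\pi f$. By (D.3), it finally follows the curve $u=-g^{-1}\log\sin(gv)$ to $\infty$. So $\Pi$ maps $\mathbb R$ bijectively onto $\partial\Omega$.

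By properness, the image of the open half-plane either contains or misses each of the two components of $\mathbb C\setminus\partial\Omega$. The image is open and lies in the strip $0<v<\pi$, so it equals $\Omega$. A conformal map onto $\Omega$ is determined by the images of $0,1,\infty$. Therefore $G=\Pi'$, $\mu$ and $\nu$ are determined by $\kappa$. ∎

## Appendix E. The Power-Law Phase

We prove Proposition B.1 for $\kappa<-1$, keeping the notation of Appendix D. Throughout, $\beta<0$ and $n=N-m$, for an arbitrary sequence $m=o(N)$. Proving (a) along every such sequence gives the stated uniformity.

**Step 1: A dominating measure.** Fix $k$ with $k/n\to f'\in(0,\min(1,2f))$. Use $\chi(t)\le t^{\beta/2}$ for the $k$ largest coordinates, and $\chi(t)\le\epsilon^{\beta/2}$ for the others. Also drop the factor $e^{-\omega N\sum_ix_i}$.

Write $x=\sigma\xi$, where $\sigma$ is the $k$-th largest coordinate. Label the coordinates so that $\xi_1=1$, $\xi_2,\dots,\xi_k>1$, and $\xi_{k+1},\dots,\xi_n<1$. On symmetric sets, we obtain
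$$\mathcal W_n\le k\binom nk\,\epsilon^{\beta(n-k)/2}\;\mathbf 1_{\sigma<1}\,\sigma^{d-1}d\sigma\;V_k(\xi)\,d\xi,\tag{E.1}$$
where
$$d=\frac{n+\beta k(n-1)}2,\qquad V_k(\xi)=\prod_i\xi_i^{-1/2}\prod_{j\le k}\prod_{i\ne j}|\xi_i-\xi_j|^{\beta/2}.$$
With $s_i=\xi_i/(1+\xi_i)$, this reads
$$V_k=\prod_i\xi_i^{-1/2}(1+\xi_i)^{-e_i}\prod_{j\le k}\prod_{i\ne j}|s_i-s_j|^{\beta/2}.\tag{E.2}$$
Here $e_i=|\beta|(n+k-2)/2$ for $i\le k$, and $e_i=u:=|\beta|k/2$ for $i>k$.

We claim that
$$I_k:=\int V_k\,d\xi\le C^n.\tag{E.3}$$
By the arithmetic–geometric mean inequality, the double product in (E.2) is at most $k^{-1}\sum_{j\le k}\prod_{i\ne j}|s_i-s_j|^{-u}$. Note that $u\to f'/(2f)<1$. Fix $j$ and $s_j\ge1/2$, and integrate the other free coordinates separately.

- For $i>k$, the weight of $s_i\in(0,1/2)$ is at most $Cs_i^{-1/2}ds_i$. The integral is bounded because $u$ stays below one.
- For $2\le i\le k$, the weight is at most $C(1-s_i)^{e_i-3/2}ds_i$. The integral is bounded uniformly in $s_j$ because, in addition, $e_i-u\to g>1/2$.

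If $j\ne1$, the remaining factor $|s_1-s_j|^{-u}$ is integrable in $s_j$ in the same way. This proves (E.3).

**Step 2: Concentration.** From now on, let $k$ be the largest integer for which $d\ge1$. Then $1\le d\le C$, $k=1/|\beta|+O(1)$, and $k/n\to f$.

Apply Lemma C.1(II) to the density $V_k/I_k$. Since $\beta k\to-1$, the linear part of $\phi$ contributes $o(1)$ to $\mathcal D$. The other part gives $\mathcal D=\mathcal D_z+o(1)$, with $\mathcal D_z$ as in (D.1), evaluated at the empirical measures of $(\xi_i)_{i>k}$ and $(\xi_i)_{i\le k}$. So a stationary pair exists. By Appendix D it is unique, and we denote it by $(\nu_-,\nu)$, with $\mu=\mathbf{PL}_\kappa$. For every neighborhood $\mathcal O$ of this pair,
$$\int_{\text{empirical pair}\,\notin\,\mathcal O}V_k\le e^{-n/C}I_k.\tag{E.4}$$

**Step 3: The size of $I_k$.** Let $Q$ be the product density under which $\xi_2,\dots,\xi_k$ have law $\nu$ and $\xi_{k+1},\dots,\xi_n$ have law $\nu_-$. By the asymptotics of $\psi$, in the coordinate $s$ both laws give mass at most $C\sqrt\delta$ to every interval of length $\delta$.

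Define
$$h(x)=\log\frac{(1-f)\,x^{-1/2}(1+x)^{-1/2}}{\psi(x)}\ \ (x<1),\qquad h(x)=\log\frac{f\,x^{-1/2}(1+x)^{-g-1/2}}{\psi(x)}\ \ (x\ge1).$$
The two pieces extend continuously to $[0,1]$ and $[1,\infty]$. By (E.2),
$$\frac1n\log\frac{V_k}Q=\frac1n\sum_ih(\xi_i)+\frac\beta{2n}\sum_{j\le k}\sum_{i\ne j}\log|s_i-s_j|+o(1)\Big(1+\frac1n\sum_i\log(1+\xi_i)\Big).\tag{E.5}$$
All summands are square integrable under $Q$. By the law of large numbers, (E.5) converges in $Q$-probability to
$$\mathcal F=\int h\,d\mu-\frac12\iint\log|s-s'|\,d\nu\,d\mu .$$

We claim that $I_k\le e^{n\mathcal F+o(n)}$. Fix a small $\delta>0$, and put $D_{ij}=\max(1,\delta/|s_i-s_j|)$. Choose $\mathcal O$ so small that, for large $n$, two things hold on it.

- After replacing $|s_i-s_j|$ by $\max(|s_i-s_j|,\delta)$, the first two terms of (E.5) sum to at most $\mathcal F+\delta$. This is possible because the truncated expression is continuous in the empirical measures, and truncation lowers it.
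- Every interval of length $2\delta$ contains at most $C\sqrt\delta\,n\le1/(8|\beta|)$ of the points $s_i$.

By (E.4) and (E.5),
$$I_k\le2e^{n(\mathcal F+\delta)+o(n)}\,\mathbb E_Q\Big[\mathbf 1_{\mathcal O}\prod_{j<i}D_{ij}^{|\beta|}\prod_i(1+\xi_i)^{o(1)}\Big].$$
Separate the two products by the Cauchy–Schwarz inequality. The second contributes $e^{o(n)}$, because $\mu$ has a finite moment of positive order. For the first, the weighted arithmetic–geometric mean inequality gives, on $\mathcal O$ and for each $i$,
$$\prod_{j:\,j<i}D_{ij}^{2|\beta|}\le1+8|\beta|\sum_{j:\,j<i}\big(D_{ij}^{1/4}-1\big).$$
Given $s_1,\dots,s_{i-1}$, the right side has expectation at most $1+C\sqrt\delta$. Drop the indicator and integrate over $s_n,s_{n-1},\dots,s_2$ in turn. This gives the bound $e^{Cn\sqrt\delta}$, and letting $\delta\to0$ proves the claim.

Now set
$$\mathcal N_N=\epsilon^{(1+N\beta)/2}\big(e^{\mathcal F}f^{-f}(1-f)^{-(1-f)}\big)^N.$$
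Since $\beta(n-k)=1+N\beta+O((m+1)/N)$, the right side of (E.1) has mass at most $\mathcal N_Ne^{(m+1)o(N)}$. This proves (a). Together with (E.4), it also proves the statement about $x/\sigma$ in (c). For the remaining steps, $m=r$.

**Step 4: The scale.** Put $\sigma_0=\epsilon^{1/(n-1)}\sim\epsilon^{1/N}$. Apply Step 1 with another rank $k'\sim f'n$, and write $\sigma'$ and $d'$ for the corresponding order statistic and degree. Then
$$\epsilon^{\beta(n-k')/2}(\sigma')^{d'}=e^{o(N)}\epsilon^{(1+N\beta)/2}(\sigma'/\sigma_0)^{d'},\qquad\frac{d'}n\to\frac{1-f'/f}2 .$$
By (E.1) and (E.3), if $f'<f$, the event $\sigma'<\sigma_0/R$ has mass at most $\mathcal N_NC^NR^{-N/C}$. If $f'>f$, the same holds for the event $\sigma'>R\sigma_0$. Fix one $f'$ on each side of $f$ and take $R$ large.

Outside a set of mass $\mathcal N_Ne^{-N/C}$, both of these order statistics are within a constant factor of $\sigma$, by the statement about $x/\sigma$ just proved. After enlarging $R$, this completes (c).

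**Step 5: The lower bound.** We must show that (E.1) is nearly an equality on a large enough set. This uses the facts that $\mathcal U=\mathcal U_0$ on $[0,1]$ and $\mathcal U\ge\mathcal U_0$ on $(1,\infty)$.

Fix $\eta>0$. With $Q$-probability tending to one,
$$\frac{V_k}Q\ge e^{n(\mathcal F-\eta)},\qquad\max_i\xi_i\le n^3,\qquad\max_i\Big|\frac1n\log|P_\xi'(\xi_i)|-\mathcal U(\xi_i)\Big|\le\eta .\tag{E.6}$$
The first property was shown in Step 3, and the second follows from $g>1/2$. For the third, write
$$\log|\xi_i-\xi_j|=\log(1+\xi_i)+\big[\log|s_i-s_j|+\log(1+\xi_j)\big].$$
Given $\xi_i$, the brackets with $j\notin\{1,i\}$ are independent. Their absolute values have uniformly bounded exponential moments of order $1/8$. The average of their means is $\mathcal U(\xi_i)-\log(1+\xi_i)+o(1)$, uniformly in $\xi_i$. Bernstein's inequality and a union bound over $i$ control these terms. The term $j=1$ is $O(\log n)$, since $\min_{i\ne1}|s_i-s_1|\ge n^{-3}$ with probability tending to one. This proves (E.6).

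For $\xi$ satisfying (E.6), restrict $\sigma$ to the interval
$$N^2\epsilon\le\sigma^{n-1}e^{n(\mathcal U_0-\eta)}\le2N^2\epsilon .$$
On it, $\sigma$ is of order $\epsilon^{1/N}$. Hence $\int\sigma^{d-1}d\sigma=e^{-o(N)}$, and $x=\sigma\xi$ satisfies $N\sum_ix_i\to0$. By (E.6),
$$|P_x'(x_i)|\ge N^2\epsilon\quad\text{for all }i,\qquad|P_x'(x_i)|\le2N^2e^{2\eta n}\epsilon\quad\text{for }i>k .$$
So $x$ is regular, and the inequalities used to obtain (E.1) lose at most a factor $e^{C\eta N+o(N)}$. The regular configurations therefore have mass at least $\mathcal N_Ne^{-C\eta N-o(N)}$. As $\eta$ is arbitrary, this proves (b). ∎
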